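# Approximate Cosets Are Not Universal: A Sharp Threshold for Networks That Multiply in Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

McCracken et al. conjectured that a network trained to multiply in any finite group learns cosets or approximate cosets. We give a counterexample in the simple groups $G=\mathrm{PSp}_{2m}(5)$. These groups admit coset circuits of index $|G|^{o(1)}$. Yet in every global minimizer of a wide one-hidden-layer ReLU network with weight decay, every neuron's output weights and tuning curve are asymptotically orthogonal to approximate-coset structure of any shape, up to index $|G|^{1/4-\varepsilon}$. For near-minimizers, with or without trainable embeddings, averaging the weights over such cosets raises the loss from $o(1)$ to that of guessing. Here the exponent $1/4$ is sharp.

We also determine what survives for all finite groups. If the task has optimal weight cost $K$, approximate cosets of index $K^{O(\log K)}$ attain cost $O(K)$, and this index bound is best possible. Finally, the double covers of the alternating groups obstruct coset descriptions in every architecture, up to index $|G|^{1/2-\varepsilon}$.

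## 1 Introduction

The *universality hypothesis* says that networks trained on related tasks share their internal mechanisms. Group multiplication is a setting where it can be decided. McCracken et al. [1] found that neurons trained on modular addition respond to *approximate cosets*. Exact cosets had already been found in networks trained on permutations [4], so they conjectured that such circuits are learned on every finite group [1, Conjecture 4.9].

**We give groups on which coset circuits exist but are not learned.** On $\mathrm{PSp}_{2m}(5)$, optimal networks use the Weil representations. We prove a sharp inequality showing that functions in these representations average out on the translates of *every* set of at least $|G|^{3/4+\varepsilon}$ elements. The counterexample therefore does not depend on how the shape of an approximate coset is generalized beyond cyclic groups (Theorems 4.4–4.6).

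**We prove weaker forms of the conjecture for every finite group.** The output weights and tuning curves of optimal neurons always have approximate-coset structure, at an index controlled by the weight cost of the task. For abelian groups that index is bounded. We also find the worst-case index at which coset networks become nearly optimal: it is quasi-polynomial in the cost (Theorem 4.7).

**We give an obstruction that holds for every architecture.** On the double cover of $A_m$, no model that reads its input through approximate cosets of index at most $|G|^{1/2-\varepsilon}$ exceeds 50% accuracy (Theorem 4.8).

## 2 Related work

Nanda et al. [2] found Fourier features in networks for modular addition, and Chughtai et al. [3] proposed irreducible representations (irreps) as the general mechanism. Stander et al. [4] re-examined the symmetric groups and found cosets. Wu et al. [5] reconciled the two accounts through small orbits of vectors inside an irrep. The conjecture of [1] takes cosets as the common structure, and coset-valued states have since been reported in state tracking [6].

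Theory for general groups has concentrated on which irreps are learned. Morwani et al. [7] characterized maximum-margin quadratic networks, and Marchetti et al. [8] studied the order in which irreps are acquired. He et al. [9] proved that neurons with quadratic activation converge to single irreps in a small-logit gradient flow. These results leave the conjecture open, because a function in a single irrep can also be a coset function.

We use several known ideas:

- Lemma C.1 rests on the convolution inequality for quasirandom groups [10].
- Lemma C.3 uses the convex view of wide networks [11], and duality as in [7].
- The neurons in Lemma C.2 have the form observed in [5].
- Self-dual codes are known to govern moments of Clifford–Weil groups [12, 13]. We use them to bound moments of order comparable to $m$, for arbitrary vectors.
- Theorem 4.7(a) is an almost-periodicity statement in the spirit of [14].
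- Lemma F.1 follows the analysis of primitive linear groups in [15, 16].
- Theorem 4.8 adapts an argument of Bochert [17].

## 3 Background

**Functions on a group.** Let $G$ have order $n\ge2$. Expectations are uniform, and $\|f\|^2=\mathbb E_g|f(g)|^2$. A unitary irrep $\rho$ has degree $d_\rho$ and character $\chi_\rho$. The orthogonal projection $P_\rho$ onto the span of its matrix entries commutes with left and right translations.

**The symplectic groups.** Write $G_m=\mathrm{PSp}_{2m}(5)$ and $d=(5^m+1)/2$. The order of $G_m$ lies between $\frac14 5^{2m^2+m}$ and $5^{2m^2+m}$, so $d=n^{o(1)}$. Its smallest nontrivial irreps are two *Weil representations* of degree $d$ (Appendix A). Let $P_W$ be the sum of their projections.

**Problem setting and setup.** The data are all pairs $(a,b)$, labelled by $ab$. With $\sigma(x)=\max(x,0)$, a network of width $N$ gives class $c$ the logit
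$$F(a,b,c)=\sum_{j=1}^N w_j(c)\,\sigma\big(u_j(a)+v_j(b)\big).$$
Write $\mathrm{CE}$ for its mean cross-entropy. Its **cost** is $\sum_j\|w_j\|\,\|(u_j,v_j)\|$, where $\|(u,v)\|^2=\|u\|^2+\|v\|^2$. It has **margin one** if $F(a,b,ab)\ge F(a,b,c)+1$ whenever $c\ne ab$. Let $K=K(G)$ be the least cost of a margin-one network.

The **one-hot objective** is
$$\mathrm{CE}+\frac\lambda2\sum_j\big(\|u_j\|^2+\|v_j\|^2+\|w_j\|^2\big).$$
With a trainable embedding $\Phi$, we set $u_j=\langle p_j,\Phi(\cdot)\rangle$ and $v_j=\langle p'_j,\Phi(\cdot)\rangle$. The **embedding objective** is
$$\mathrm{CE}+\frac\lambda3\Big(\mathbb E_g|\Phi(g)|^2+\sum_j\big(|p_j|^2+|p_j'|^2+\|w_j\|^2\big)\Big).$$
Both are ordinary weight decay, after rescaling the layers and $\lambda$.

## 4 Theoretical results

A neuron that uses an irrep of degree $k$ pays about $\sqrt k$ in cost. On $G_m$ the Weil representations cost about $\sqrt d$, and every other irrep costs at least $d/2$. Weight decay therefore selects the Weil representations, and the main work is to show that coarse cosets cannot describe them.

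### 4.1 A toolkit for arbitrary groups

**Definition 4.1 (Approximate cosets).** Let $H\le G$, and let $\theta$ be a homomorphism from $H$ to the unit circle.

- An *approximate coset* of index $[G:H]$ is a translate of $\theta^{-1}(I)$, where $I$ is an arc.
- A *coset feature* for $(H,\theta)$ is a function that is constant on the left cosets of $\ker\theta$, or on its right cosets. Its index is $[G:H]$.
- The feature is *simple* if $f(gh)=\mathrm{Re}(\xi(g)\theta(h))$ for some $\xi$ and all $g\in G$, $h\in H$, or likewise for $f(hg)$.

Taking $H=G=C_n$ recovers the approximate cosets and sinusoidal weights of [1]. Taking $\theta=1$ recovers the cosets of [4]. The next definition allows any other shape, such as a ball in any Cayley graph.

**Definition 4.2 (Local averages).** A nonempty set $A\subseteq G$ has *index* $n/|A|$. We write $M_Af(g)$ for either $\mathbb E_{s\in A}f(gs)$ or $\mathbb E_{s\in A}f(sg)$.

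If $f$ treats the elements of each translate of $A$ alike, then $\|M_Af\|\approx\|f\|$. A sinusoid on $C_n$ passes this test with a set of bounded index.

**Definition 4.3 (Tuning curve).** The *tuning curve* of a neuron is its centered mean activation as a function of the correct answer:
$$T(c)=\mathbb E\big[\sigma(u(a)+v(b))\mid ab=c\big]-\mathbb E\,\sigma(u(a)+v(b)).$$

Singletons are cosets, so the conjecture has content only if the index, or the number of cosets used, is limited. On $G_m$ the natural scale is $n^{o(1)}$. A network with $n^{o(1)}$ neurons solves the task (Lemma E.1). So does a network of exact coset features of index below $5^{2m}$ (Appendix D).

### 4.2 Simple groups on which no neuron learns coarse cosets

In this subsection, $G=G_m$, $0<\varepsilon<1/4$, and $m$ is sufficiently large in terms of $\varepsilon$. The constants $c_0,C>0$ are absolute.

**Theorem 4.4.** *Let $N>n^3$ and $\lambda>0$. Take any nonzero neuron $(u,v,w)$ of any global minimizer of the one-hot objective. Let $f$ be either $w$ or the neuron's tuning curve. Then $f\neq0$, $\|f-P_Wf\|\le Cd^{-1/2}\|f\|$, and the following hold.*

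*(a) Every set $A$ of index at most $n^{1/4-\varepsilon}$ satisfies $\|M_Af\|\le2d^{-\varepsilon/2}\|f\|$.*

*(b) Let $h=h_0+\sum_i\gamma_i1_{C_i}$. Here $h_0$ is any linear combination of coset features of index at most $n^{1/4-\varepsilon}$, the $C_i$ are approximate cosets of any index, and $\sum_i|\gamma_i|\le n^{1/4-\varepsilon}\|h\|$. Then $|\langle f,h\rangle|\le Cd^{-1/2}\|f\|\|h\|$.*

*(c) For $A$ as in (a),*
$$\mathbb E_g\,\mathbb E_{s,s'\in A}|u(gs)-u(gs')|\ge c_0\|(u,v)\|.$$
*The same holds for $v$, and for translation on the other side.*

*If $\lambda\le1/d$, the minimizer classifies every pair correctly.*

The next theorem is the corresponding ablation. It allows width $n^{o(1)}$, trainable embeddings and inexact optimization.

**Theorem 4.5.** *Use either objective, with $1/n\le\lambda\le1/d$, width at least $m^75^m$, and embedding dimension at least $m^7$ if there is an embedding. Every network whose objective is within a factor $d^{\varepsilon/8}$ of the minimum has $\mathrm{CE}\le d^{-1/4}$.*

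*Now modify each of its neurons in one of two ways, chosen separately for each neuron:*

- *replace $w_j$ by $M_Aw_j$, for a set $A$ of index at most $n^{1/4-\varepsilon}$;*
- *replace one of $u_j,v_j,w_j$ by its average over the left or right cosets of $\ker\theta$, for a pair $(H,\theta)$ of index at most $n^{1/4-\varepsilon}$.*

*The modified network has $\mathrm{CE}\ge\log n-d^{-\varepsilon/4}$.*

*The exponent $1/4$ is sharp: some network satisfying the hypothesis consists entirely of exact coset features of index $n^{1/4+o(1)}$.*

Both theorems rest on the following inequality.

**Theorem 4.6.** *If $\rho$ is a Weil representation of $G_m$ and $A\subseteq G_m$ has index $5^\mu$, then*
$$\big\|\mathbb E_{s\in A}\rho(s)\big\|_{\rm op}^2\le5^{\sqrt{2\mu}+\sqrt{2m}+1-m}.$$

The bound is exponentially small until $\mu\approx m^2/2$, which is index $n^{1/4+o(1)}$. At that index there is a subgroup with a fixed vector.

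### 4.3 How many cosets does an arbitrary group need?

**Theorem 4.7.** *Let $G$ be any nontrivial finite group, and let $K=K(G)$.*

*(a) Let $f$ be the output weights or tuning curve of a neuron in a global minimizer of the one-hot objective, with $N>n^3$ and $\lambda>0$. For $0<\eta\le1$, there is a set $A$ of index at most $2(12/\eta)^{128K^2/\eta^2}$ such that $\|f(\cdot\,s)-f\|\le\eta\|f\|$ for all $s\in A$. For abelian $G$ we have $K\le15$.*

*(b) There is a margin-one network of cost at most $30K$ whose weights are all simple coset features of index at most $\exp(C\log^2(4K))$. If $G$ is solvable, index $(4K)^{13}$ suffices.*

*(c) The general bound in (b) is optimal up to $C$. On $G_m$ we have $K=\Theta(\sqrt d)$ and $n=\exp(\Theta(\log^2K))$. A margin-one network has cost $\Omega(K^2)$ if each of its neurons has a weight vector that is a coset feature of index at most $n^{1/4-\varepsilon}$.*

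By (a), optimal neurons pass the test of Definition 4.2 at bounded index on modular addition. By Theorem 4.4, they fail the same test on $G_m$ at every index up to $n^{1/4-\varepsilon}$.

### 4.4 Can another architecture restore universality?

Let $2.A_m$ be the nonsplit double cover of the alternating group. It has order $n=m!$ and a central involution $z$.

**Theorem 4.8.** *Let $G=2.A_m$, with $m$ sufficiently large in terms of $\varepsilon>0$. Then $K(G)=n^{o(1)}$. For every map $\Phi$ from $G$ to a Euclidean space and every set $A$ of index at most $n^{1/2-\varepsilon}$,*
$$\mathbb E_g|\Phi(g)-\Phi(gz)|^2\le C\,\mathbb E_g\,\mathbb E_{s,s'\in A}|\Phi(gs)-\Phi(gs')|^2 .$$
*Any model that sees its first argument only through coset features of index at most $n^{1/2-\varepsilon}$ has accuracy at most $1/2$.*

So an embedding that brings together the members of each translate of $A$ also brings together $g$ and $gz$, which require different answers. The theorem assumes nothing about depth, attention or training.

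## 5 Discussion and Conclusion

The evidence for the conjecture came from cyclic and symmetric groups. In both, the cheapest irreps contain a line with a small orbit, so a representation feature can also be a coarse coset feature. The Weil representations have no such line. They separate the two explanations, and weight decay follows the representation. Theorem 4.7 shows that no family of finite groups forces an essentially larger gap between cost and index.

### 5.1 Limitations and future work

The conjecture in [1] is informal. We refute it for index up to $n^{1/4-\varepsilon}$, and do not exclude descriptions that use still finer cosets. For input weights, Theorem 4.4 gives a constant gap rather than orthogonality. The counterexamples are asymptotic. Theorems 4.4 and 4.5 concern minimizers and near-minimizers with one hidden layer, rather than training trajectories, and deeper networks on $G_m$ may behave differently.

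Theorem 4.7(b) is an existence result. It remains open whether exact minimizers always have coset structure at quasi-polynomial index, rather than at the exponential index of part (a).

## References

1. G. McCracken, G. Moisescu-Pareja, V. Létourneau, D. Precup, J. Love. Uncovering a universal abstract algorithm for modular addition in neural networks. arXiv:2505.18266, 2025.
2. N. Nanda, L. Chan, T. Lieberum, J. Smith, J. Steinhardt. Progress measures for grokking via mechanistic interpretability. ICLR, 2023.
3. B. Chughtai, L. Chan, N. Nanda. A toy model of universality. ICML, 2023.
4. D. Stander, Q. Yu, H. Fan, S. Biderman. Grokking group multiplication with cosets. ICML, 2024.
5. W. Wu, L. Jaburi, J. Drori, J. Gross. Towards a unified and verified understanding of group-operation networks. ICLR, 2025.
6. Z. Zhang, Y. Li. Tracking states or tracking cosets? An algebraic account of learned state tracking. arXiv:2609.29951, 2026.
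7. D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, S. Kakade. Feature emergence via margin maximization. ICLR, 2024.
8. G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, N. Miolane. Sequential group composition. arXiv:2602.03655, 2026.
9. J. He, L. Wang, F. Zhang, S. Chen, Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.
10. W. T. Gowers. Quasirandom groups. Combin. Probab. Comput., 2008.
11. F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
12. G. Nebe, E. Rains, N. Sloane. *Self-Dual Codes and Invariant Theory.* Springer, 2006.
13. D. Gross, S. Nezami, M. Walter. Schur–Weyl duality for the Clifford group with applications. Comm. Math. Phys., 2021.
14. E. Croot, O. Sisask. A probabilistic technique for finding almost-periods of convolutions. GAFA, 2010.
15. M. Collins. Bounds for finite primitive complex linear groups. J. Algebra, 2008.
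16. B. Green. On the width of transitive sets. arXiv:1802.01904, 2018.
17. A. Bochert. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. Math. Ann., 1889.
18. P. Gérardin. Weil representations associated to finite fields. J. Algebra, 1977.
19. R. Howe. On the character of Weil's representation. Trans. AMS, 1973.
20. P. H. Tiep, A. Zalesskii. Minimal characters of the finite classical groups. Comm. Algebra, 1996.
21. V. Landazuri, G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. J. Algebra, 1974.
22. P. Hoffman, J. Humphreys. *Projective Representations of the Symmetric Groups.* Oxford, 1992.
23. O. Manz, T. Wolf. *Representations of Solvable Groups.* Cambridge, 1993.
24. M. Aschbacher. *Finite Group Theory.* Cambridge, 2000.

## A Additional Background

We use three published facts about the Weil representation.

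**(W1)** [18] Let $\zeta$ be $e^{2\pi i/5}$ or its square. For each choice, $\mathrm{Sp}_{2m}(5)$ has a unitary representation $\omega$ on $\ell^2(\mathbb F_5^m)$ with these properties:

- For each quadratic form $Q$, an element $n_Q$ acts as multiplication by $\zeta^{Q(t)}$.
- An element $J$ acts as the unitary Fourier transform times a power of $i$.
- The element $-I$ acts by $f(t)\mapsto f(-t)$.
- The stabilizer $S$ of a Lagrangian subspace has index $\prod_{l=1}^m(5^l+1)$ and multiplies the point mass $\delta_0$ by signs.

**(W2)** [19] $|\mathrm{tr}\,\omega(g)|^2=5^{\dim\ker(g-I)}$.

**(W3)** [20] For $m\ge2$, the even and odd parts of the two representations $\omega$ are irreducible. They are the only nontrivial irreps of $\mathrm{Sp}_{2m}(5)$ of degree below $(5^m-1)(5^m-5)/12$.

Only the even parts descend to $G_m$, and these are its Weil representations. For $m\ge3$, **every other nontrivial irrep of $G_m$ has degree at least $d^2/4$**. A Weil character equals $\frac12(\mathrm{tr}\,\omega(g)+\mathrm{tr}\,\omega(-g))$, so
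$$|\chi(g)|\le5^{m-1/2}<0.9\,d\qquad(1\ne g\in G_m).\tag{1}$$

## B Proof of Theorem 4.6

**Lemma B.1.** *For $\nu:\mathbb F_5^m\to\mathbb C$, an integer $k\ge1$ and a uniform quadratic form $Q$,*
$$\mathbb E_Q\Big|\sum_t\nu(t)\zeta^{Q(t)}\Big|^{2k}\le5^{k^2/2}\Big(\sum_t|\nu(t)|^2\Big)^k.$$

*Proof.* Expand the power. A tuple $(t_1,\dots,t_{2k})$ survives the average exactly when $\sum_{l\le k}t_lt_l^\top=\sum_{l>k}t_lt_l^\top$. Equivalently, the columns of the matrix with rows $t_l$ span a totally isotropic subspace for the split form
$$x_1^2+\dots+x_k^2-x_{k+1}^2-\dots-x_{2k}^2.$$
That span lies in a maximal totally isotropic subspace $L$, of dimension $k$. The number of such $L$ is
$$\prod_{l=0}^{k-1}(5^l+1)\le2^k5^{k(k-1)/2}\le5^{k^2/2}.$$

Fix $L$, and choose a set $I$ of $k$ coordinates onto which $L$ projects bijectively. A vector of $L$ supported in $I$ is orthogonal to $L$, hence to all of $\mathbb F_5^I$, hence zero. So $L$ also projects bijectively onto the complement of $I$.

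The tuples with columns in $L$ thus form the graph of a bijection between $(t_l)_{l\in I}$ and $(t_l)_{l\notin I}$. By Cauchy–Schwarz, the sum of $\prod_l|\nu(t_l)|$ over this graph is at most $(\sum_t|\nu(t)|^2)^k$. Sum over $L$. ∎

*Proof of Theorem 4.6.* Work in $\mathrm{Sp}_{2m}(5)$, where the preimage of $A$ has the same index. Let $x,y$ be unit vectors, and fix $g_0$. A uniform element can be sampled as $g=g'n_Qg_0$, with $g'$ and $Q$ independent and uniform. Condition on $g'$ and apply Lemma B.1 to the pointwise product $\nu=(\omega(g_0)y)\cdot\overline{\omega(g')^{-1}x}$. This gives
$$\mathbb E_g|\langle x,\omega(g)y\rangle|^{2k}\le5^{k^2/2}\,\|\omega(g_0)y\|_\infty^{2k}.\tag{2}$$

We first use (2) to find a good $g_0$. Its left side is symmetric in $x$ and $y$, and $\|\omega(J)\delta_t\|_\infty^2=5^{-m}$. Hence, for all $t$ and all integers $r\ge1$,
$$\mathbb E_g|(\omega(g)y)(t)|^{2r}\le5^{r^2/2-mr}.$$
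Sum over $t$ and take $r=\lceil\sqrt{2m}\rceil$. Some $g_0$ then satisfies
$$\|\omega(g_0)y\|_\infty^2\le5^{m/r+r/2-m}\le5^{\sqrt{2m}+1/2-m}.$$

Insert this $g_0$ into (2). By Hölder's inequality,
$$|\mathbb E_{s\in A}\langle x,\omega(s)y\rangle|^2\le\big(5^\mu\,\mathbb E_g|\langle x,\omega(g)y\rangle|^{2k}\big)^{1/k}\le5^{\mu/k+k/2+\sqrt{2m}+1/2-m}.$$
Take $k=\max(1,\lceil\sqrt{2\mu}\rceil)$. ∎

**Corollary B.2.** *Let $m$ be large in terms of $\varepsilon$. If $A\subseteq G_m$ has index at most $n^{1/4-\varepsilon}$, then $\|M_AP_W\|_{\rm op}\le d^{-\varepsilon/2}$. If $f$ is a coset feature of index at most $n^{1/4-\varepsilon}$, then $P_Wf=0$.*

*Proof.* We have $\sqrt{2\mu}\le(1-2\varepsilon)(m+1/4)$. On the range of $P_\rho$, the norm of $M_A$ is $\|\mathbb E_{s\in A}\rho(s)\|_{\rm op}$. For the Weil representations this is at most $5^{-\varepsilon m+O(\sqrt m)}$, which proves the first claim.

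The group $H/\ker\theta$ is cyclic, and elements of $\mathrm{GL}_{2m}(5)$ have order below $5^{2m}$. So $\ker\theta$ has index at most $n^{1/4-\varepsilon/2}$. Averaging over $\ker\theta$ on the appropriate side fixes $P_Wf$. By the first claim with $\varepsilon/2$, it is also a strict contraction on the range of $P_W$. Hence $P_Wf=0$. ∎

## C Three lemmas for all finite groups

Write $(f*f')(c)=\mathbb E_af(a)f'(a^{-1}c)$. For a neuron and $\tau\in\mathbb R$, let $\varphi_\tau$ and $\psi_\tau$ be the centered indicators of $\{u>\tau\}$ and $\{v>-\tau\}$.

**Lemma C.1.** *We have*
$$T=\int\varphi_\tau*\psi_\tau\,d\tau,\qquad\int\|\varphi_\tau\|^2d\tau\le\|u\|,\qquad\int\|\psi_\tau\|^2d\tau\le\|v\|.$$
*For any set $\mathcal R$ of irreps, with $P_{\mathcal R}=\sum_{\rho\in\mathcal R}P_\rho$,*
$$\Big(\sum_{\rho\in\mathcal R}d_\rho\|P_\rho T\|^2\Big)^{1/2}\le\int\|P_{\mathcal R}\varphi_\tau\|\,\|\psi_\tau\|\,d\tau\le\|(u,v)\|.$$

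*Proof.* The formula for $T$ follows from $\sigma(x+y)=\int1[x>\tau]\,1[y>-\tau]\,d\tau$. Next,
$$\int\|\varphi_\tau\|^2d\tau=\tfrac12\mathbb E_{a,a'}|u(a)-u(a')|\le\|u\|,$$
and likewise for $v$.

With the Fourier transform normalized by expectation, $\|P_\rho f\|^2=d_\rho\|\hat f(\rho)\|_{\rm HS}^2$. Convolution multiplies Fourier coefficients, and the Hilbert–Schmidt norm is submultiplicative. Therefore
$$d_\rho\|P_\rho(\varphi*\psi)\|^2\le\|P_\rho\varphi\|^2\|P_\rho\psi\|^2.$$
Sum over $\mathcal R$, then apply Minkowski's inequality and Cauchy–Schwarz in $\tau$. ∎

Since $T$ has mean zero, on $G_m$ this gives
$$\|T\|\le d^{-1/2}\|(u,v)\|,\qquad\|T-P_WT\|\le\tfrac2d\|(u,v)\|.\tag{3}$$

For a class function $p\ge0$, put $\Delta_pw(c)=\sum_gp(g)(w(c)-w(cg))$. This operator acts on the range of $P_\rho$ as the scalar $\sum_gp(g)(1-\chi_\rho(g)/d_\rho)$. Every network satisfies
$$\sum_gp(g)\,\mathbb E_{a,b}\big[F(a,b,ab)-F(a,b,abg)\big]=\sum_j\langle T_j,\Delta_pw_j\rangle.\tag{4}$$
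For $p=1/n$, call this quantity $\mathrm{adv}(F)$. It equals $\sum_j\langle T_j,w_j\rangle$. Margin one implies $\mathrm{adv}\ge1/2$, and Jensen's inequality gives
$$\mathrm{CE}\ge\log n-\mathrm{adv}.\tag{5}$$

**Lemma C.2.** *For each irrep $\rho$ there is a network of cost at most $15\sqrt{d_\rho}$ with*
$$F(a,b,ab)-F(a,b,abg)\ge1-\mathrm{Re}\,\chi_\rho(g)/d_\rho\qquad\text{for all }a,b,g.$$
*If $H$ stabilizes a complex line in $\rho$, all weights can be taken to be simple coset features of index $[G:H]$. If $H$ fixes a nonzero vector, we can take $\theta=1$.*

*Proof.* Put $k=d_\rho$ and use the real inner product on $\mathbb C^k$. Fix a unit vector $x_0$, and let $X=\{i^j\rho(g)x_0:j\in\mathbb Z,\ g\in G\}$. Independently draw $x,y$ uniformly from $X$ and a standard Gaussian $Y\in\mathbb R^{2k}$. Consider the neuron
$$u(a)=\langle x,\rho(a)Y\rangle,\qquad v(b)=-\langle Y,\rho(b)y\rangle,\qquad w(c)=-\langle x,\rho(c)y\rangle.$$

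Let $t=\langle x,\rho(ab)y\rangle$ and $t'=\langle x,\rho(abg)y\rangle$. These have the same distribution. Schur orthogonality and the invariance of $X$ under multiplication by $i$ give
$$\mathbb E(t-t')^2=\frac{\|I-\rho(g)\|_{\rm HS}^2}{2k^2}=\frac{1-\mathrm{Re}\,\chi_\rho(g)/k}{k}.\tag{6}$$

Given $x$ and $y$, the preactivation is a centered Gaussian of variance $2-2t$. Its expected ReLU is $\sqrt{(1-t)/\pi}$. The expected logit difference is therefore $\pi^{-1/2}\,\mathbb E[h(t)(t-t')]$, where $h(t)=-\sqrt{1-t}$.

We have $h'\ge1/(2\sqrt2)$ on $(-1,1)$. So an antiderivative $\mathcal H$ of $h$ satisfies
$$h(t)(t-t')\ge\mathcal H(t)-\mathcal H(t')+\frac{(t-t')^2}{4\sqrt2}.$$
The $\mathcal H$ terms cancel in expectation. By (6), multiplying $w$ by $4\sqrt{2\pi}\,k$ gives the stated margin. Before this scaling, $\|w\|\le k^{-1/2}$ and $\mathbb E\|(u,v)\|^2=2$. So the expected cost is at most $8\sqrt{\pi k}<15\sqrt k$. By Carathéodory's theorem, a finite convex combination of these neurons has the same mean logits and cost.

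Finally, choose $x_0$ on the line stabilized by $H$. Then $x$ and $y$ are common eigenvectors of conjugates of $H$, which gives the stated form of the weights. ∎

Together with (1) and (3), this shows
$$\tfrac12\sqrt d\le K(G_m)\le150\sqrt d.\tag{7}$$

**Lemma C.3.** *In a global minimizer of the one-hot objective with $N>n^3$, the probability of class $c$ is $p((ab)^{-1}c)$ for a class function $p$. The operator $B=\Delta_p^*/\lambda$ has norm at most $2K$. Every nonzero neuron can be normalized so that $\|w\|=\|(u,v)\|=1$, and it then satisfies $w=BT$.*

*Proof.* The penalty is at least $\lambda\cdot\mathrm{cost}$, with equality after balancing each neuron so that $\|w\|=\|(u,v)\|$. By Carathéodory's theorem, any network can be replaced by one of width $n^3+1$ with the same logits and no greater cost. So the minimizer is balanced, and it minimizes $\mathrm{CE}+\lambda\cdot\mathrm{cost}$ over networks of all widths.

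Log-sum-exp is strictly convex modulo constants. Averaging the logits of two minimizers therefore shows that all minimizers have the same class probabilities. The objective is invariant under
$$(a,b,c)\mapsto(g_1ag_2^{-1},\ g_2bg_3^{-1},\ g_1cg_3^{-1}).$$
The probabilities must be invariant too, which gives their stated form.

The derivative of $\mathrm{CE}$ in the direction of a neuron is $-\langle T,\Delta_pw\rangle$. Adding a small multiple of any neuron shows that
$$\langle T,\Delta_pw\rangle\le\lambda\|w\|\,\|(u,v)\|.\tag{8}$$
A neuron already present can also be scaled down, so it attains equality. For such a neuron, normalized, $\|\Delta_p^*T\|\le\lambda$ and $\langle\Delta_p^*T,w\rangle=\lambda$. Thus $w=BT$.

Summing (8) over an optimal margin-one network and using (4) gives $1-p(1)\le\lambda K$. Hence $\|\Delta_p\|_{\rm op}\le2(1-p(1))\le2\lambda K$. ∎

## D Proof of Theorem 4.4

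Normalize the neuron as in Lemma C.3. By (7), $\|B\|_{\rm op}\le300\sqrt d$, so $\|T\|\ge1/(300\sqrt d)$. The operator $B$ commutes with $P_W$. Hence (3) gives
$$\|f-P_Wf\|\le600\,d^{-1/2}\|f\|$$
for both $f=T$ and $f=w$.

**(a)** Apply Corollary B.2 to $P_Wf$, and use $\|M_A\|_{\rm op}\le1$ on the remainder.

**(b)** By Corollary B.2, $P_W$ annihilates $h_0$ and every $1_{C_i}$ of index at most $n^{1/4-\varepsilon/2}$. Each remaining $C_i$ has density at most $n^{-1/4+\varepsilon/2}$. For any function $\varphi$, we have $\|P_\rho\varphi\|\le d_\rho\,\mathbb E|\varphi|$. Therefore
$$\|P_Wh\|\le\sqrt2\,d\,n^{-\varepsilon/2}\|h\|\le d^{-1}\|h\|.$$
Now use $|\langle f,h\rangle|\le\|f\|\|P_Wh\|+\|f-P_Wf\|\|h\|$.

**(c)** For large $m$, $\sqrt d\,\|P_WT\|\ge1/400$. Lemma C.1 then gives $\int\|P_W\varphi_\tau\|^2d\tau\ge400^{-2}$.

Fix $s'\in A$, and let $M\varphi(g)=\mathbb E_{s\in A}\varphi(gs'^{-1}s)$. Since $\|MP_W\|_{\rm op}\le1/2$,
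$$\|P_W\varphi_\tau\|^2\le4\|\varphi_\tau-M\varphi_\tau\|^2\le4\,\mathbb E_g\mathbb E_{s\in A}|\varphi_\tau(gs')-\varphi_\tau(gs)|^2.$$
The integral of the right side over $\tau$ is $4\,\mathbb E_g\mathbb E_{s\in A}|u(gs')-u(gs)|$. Average over $s'$. The other cases are symmetric.

**Accuracy.** Scale an optimal margin-one network by $\log(n/\lambda)$. Its objective is at most $\lambda+\lambda K\log(n/\lambda)$, which is $o(1)$ uniformly for $\lambda\le1/d$. The minimizer has $\mathrm{CE}=-\log p(1)$. So it gives the correct class probability $p(1)>1/2$ on every input. ∎

*Coarse coset circuits exist.* The stabilizer of a projective point in $G_m$ is a proper subgroup of index below $5^{2m}$. It fixes a nonzero vector in some nontrivial irrep, which is faithful because $G_m$ is simple. Lemma C.2 then gives a correct network made of exact coset features of that index.

## E Proofs and details for Theorem 4.5

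**Lemma E.1.** *On $G_m$ there is a margin-one network of width $O(m^65^m)$ and embedding dimension $O(m^6)$ whose three layer norms have product at most $\Lambda=m^{O(1)}\sqrt d$. All its functions $u_j,v_j,w_j$ are exact coset features of index $n^{1/4+o(1)}$.*

*Proof.* Take $\zeta=e^{2\pi i/5}$ and $X=\{i^j\omega(g)\delta_0\}$. These are even vectors, so $G_m$ acts on $X$.

*Separating the classes.* For independent uniform $x,y\in X$, put $f(g)=\mathrm{Re}\langle x,\omega(g)y\rangle$. For $g\ne g'$, (1) and (6) give $\mathbb E(f(g)-f(g'))^2\ge1/(10d)$. By (2), $\mathbb Ef(g)^4\le25\cdot5^{-2m}$. The Paley–Zygmund inequality shows that $(f(g)-f(g'))^2\ge1/(20d)$ with probability bounded below by an absolute constant.

A union bound now gives $O(m^2)$ pairs $(x_\alpha,y_\alpha)$ such that, for all $g\ne g'$, some $f_\alpha$ satisfies this inequality. Note that $\|f_\alpha^2\|\le\|f_\alpha\|\le d^{-1/2}$.

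*Choosing bases.* Call a vector *flat* if it has the form $i^j5^{-m/2}\zeta^{Q(t)}$. The cosets $n_QJS$ are distinct and send $\delta_0$ to flat vectors. They make up a fraction $\prod_{l=1}^m(1+5^{-l})^{-1}>3/4$ of the group. So a random element makes two given vectors of $X$ flat with probability at least $1/2$. Since $|X|\le4n$, there are $O(m^2)$ elements $h_\beta$ such that every pair in $X$ is made flat by some $h_\beta$.

Let $e_{\alpha\beta}(a,b)$ indicate that both $x'=\overline{\omega(h_\beta a^{-1})x_\alpha}$ and $y'=\omega(h_\beta b)y_\alpha$ are flat. Define
$$F(a,b,c)=20d\sum_{\alpha,\beta}e_{\alpha\beta}(a,b)\big(2f_\alpha(ab)f_\alpha(c)-f_\alpha(c)^2\big).$$
For $c\ne ab$,
$$F(a,b,ab)-F(a,b,c)=20d\sum_{\alpha,\beta}e_{\alpha\beta}(a,b)\big(f_\alpha(ab)-f_\alpha(c)\big)^2\ge1.$$

*Realizing $F$.* Encode a flat vector by $j\in\{0,\dots,3\}$ and the coefficients $Q_{ll'}\in\{0,\dots,4\}$. Put $R=100m^2$, and encode every other vector by $j=-R$ and $Q=0$. For $t\in\mathbb F_5^m$, define the linear function of the code
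$$k_t=5j+4\sum_{l\le l'}Q_{ll'}\,[t_lt_{l'}],$$
where $[\cdot]$ is the residue in $\{0,\dots,4\}$. A flat vector has $0\le k_t\le R$ and takes the value $5^{-m/2}e^{2\pi ik_t/20}$ at $t$.

Put $k=k_t(x')+k_t(y')$. Since $f_\alpha(ab)=\mathrm{Re}\sum_tx'(t)y'(t)$,
$$e_{\alpha\beta}=\mathbb E_t\,1[k\ge0],\qquad e_{\alpha\beta}\,f_\alpha(ab)=\mathbb E_t\,1[k\ge0]\cos(\pi k/10).$$
On integers $k\le2R$, each of these two functions of $k$ equals $\sum_{l=-1}^{2R}\gamma_l\,\sigma(k-l)$. The $\gamma_l$ are its second differences, so $|\gamma_l|\le4$.

Let $\Phi$ list all the codes, for both argument positions, together with a constant coordinate. This realizes $F$ with $O(m^65^m)$ neurons and $O(m^6)$ embedding coordinates. We have $|\Phi|,|p_j|,|p'_j|\le m^{O(1)}$ and $\|w_j\|=O(5^{-m}\sqrt d)$. Balancing each neuron gives the bound $\Lambda$.

Each weight function is constant on the left or right cosets of the stabilizer of some $x_\alpha$ or $y_\alpha$. By (W1), these stabilizers have index at most $2\prod_l(5^l+1)=n^{1/4+o(1)}$. ∎

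*Proof of Theorem 4.5.* Let $L=2$ for the one-hot objective and $L=3$ for the embedding objective. By Cauchy–Schwarz, the cost is at most the product of the layer norms. By AM–GM, the penalty is therefore at least $\lambda\cdot\mathrm{cost}^{2/L}$.

Scale the network of Lemma E.1 by $\kappa=\log(n/\lambda)=O(m^2)$ and balance it. In either architecture, its objective is at most
$$\lambda+\lambda(\kappa\Lambda)^{2/L}\le2\lambda(\kappa\Lambda)^{2/L}.$$
A network within a factor $d^{\varepsilon/8}$ of the minimum thus has
$$\mathrm{CE}\le2d^{\varepsilon/8-1}\kappa\Lambda\le d^{-1/4},\qquad\mathrm{cost}\le(2d^{\varepsilon/8})^{3/2}\kappa\Lambda\le d^{1/2+\varepsilon/5}.$$

If $w$ is replaced by $M_Aw$, then (3) and Corollary B.2 give
$$|\langle T,M_Aw\rangle|\le\big(d^{-1/2-\varepsilon/2}+2/d\big)\|w\|\,\|(u,v)\|.$$

The second modification increases no norm and turns one weight vector into a coset feature. If that vector is $w$, then $P_Ww=0$. If it is $u$ or $v$, its level-set indicators are also coset features, so $P_WT=0$ by Lemma C.1. In each case,
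$$|\langle T,w\rangle|\le\tfrac2d\|w\|\,\|(u,v)\|.\tag{9}$$
Summing over neurons gives $\mathrm{adv}\le3d^{-3\varepsilon/10}\le d^{-\varepsilon/4}$. Apply (5).

For sharpness, a minimizer has $\mathrm{adv}\ge1$ by (5), and hence cost at least $\sqrt d$ by (3). So the minimum is at least $\lambda d^{1/L}$. The scaled network of Lemma E.1 is within a factor $m^{O(1)}$ of this. ∎

## F Proofs and details for Theorem 4.7

**Lemma F.1.** *In every complex irrep of degree $k$ of a finite group, some line is stabilized by a subgroup of index at most $\exp(C\log^2k)$. For solvable groups, index $k^{13/2}$ suffices.*

*Proof.* The irrep is induced from a primitive irrep of some degree $k'$, of a subgroup of index $k/k'$. So it suffices to treat a primitive group $G\le\mathrm U_k(\mathbb C)$ with $k\ge2$. By Clifford's theorem, every normal subgroup acts as a multiple of one irrep. In particular, abelian normal subgroups lie in the center $Z$, which consists of scalars.

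*The Fitting subgroup $\mathsf F$.* If $\mathsf F$ had class $c\ge3$, the $(c-1)$st term of its lower central series would be abelian, normal and noncentral. So $[\mathsf F,\mathsf F]\le Z=Z(\mathsf F)$. Each element of $\mathsf F\setminus Z$ is thus conjugate to a nontrivial scalar multiple of itself, and has trace zero. Coset representatives of $Z$ in $\mathsf F$ are therefore pairwise orthogonal matrices, and $|\mathsf F:Z|\le k^2$.

In a solvable group, the index of the Fitting subgroup is at most its order to the power $9/4$, by the theorems of Gaschütz and Pálfy–Wolf [23]. Applied to $G/Z$, this gives $|G:Z|\le k^{13/2}$. Since $Z$ stabilizes every line, the solvable case follows.

In general, $\mathsf F/Z$ has at most $2\log_2k$ generators and $Z$ is cyclic. Hence
$$|G:C_G(\mathsf F)|\le|\mathrm{Aut}(\mathsf F/Z)|\,|\mathrm{Hom}(\mathsf F/Z,Z)|\le k^{4\log_2k+2}.$$

*The components.* Let $L_1,\dots,L_r$ be the components of $G$, with product $\mathsf E$ and simple quotients $S_l=L_l/Z(L_l)$. An irreducible constituent for $\mathsf E$ is a tensor product of faithful irreps $V_l$ of $L_l$. Their degrees satisfy $k_l\ge2$ and $\prod_lk_l\le k$, so $r\le\log_2k$.

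The generalized Fitting subgroup $\mathsf{FE}$ contains its centralizer [24], which is therefore $Z$. So $C_G(\mathsf F)/Z$ embeds in $\mathrm{Aut}\,\mathsf E$, a group of order at most $r!\prod_l|\mathrm{Aut}\,S_l|$. It follows that
$$|G:Z|\le e^{O(\log^2k)}\prod_l|\mathrm{Aut}\,S_l|.\tag{10}$$

We next choose subgroups $H_l\le L_l$ that fix a nonzero vector of $V_l$ and satisfy $|\mathrm{Aut}\,S_l|/|H_l|\le e^{O(\log^2k_l)}$. We use the classification of finite simple groups. Finitely many exceptions are absorbed in the constant, with $H_l=1$.

- If $S_l$ has Lie type, rank $\ell$ and field size $q$, then $k_l\ge q^{\Omega(\ell)}$ [21] and $|\mathrm{Aut}\,S_l|\le q^{O(\ell^2)}$. Take $H_l=1$.
- If $L_l=2.A_\ell$, then $k_l\ge2^{\lfloor(\ell-2)/2\rfloor}$ [22]. Take $H_l=1$.
- If $L_l=A_\ell$ with $\ell\ge8$, then $\ell\le k_l+1$ and $|\mathrm{Aut}\,S_l|=2|L_l|$. We choose $H_l$ as follows.

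In the last case, $V_l$ lies in an irrep of the symmetric group of degree at most $2k_l$. Let $j$ be $\ell$ minus the length of the longest row or column of its Young diagram. If $j\ge2$, there are at least two ways to remove two cells in succession, and each lowers $j$ by at most two. By induction the degree is at least $2^{\lfloor j/2\rfloor}$, so $j=O(\log k_l)$.

The branching rule gives a nonzero vector fixed by $A_{\ell-j}$. The $A_\ell$-constituents are conjugate under the symmetric group, so some conjugate $H_l$ of $A_{\ell-j}$ fixes a nonzero vector of $V_l$. Its index in $L_l$ is at most $\ell^j=e^{O(\log^2k_l)}$.

The nontrivial $H_l$ lie in centerless components, so $Z\prod_lH_l$ is a direct product. It stabilizes the line spanned by the tensor product of the fixed vectors. By (10) and $\sum_l\log^2k_l\le\log^2k$, its index is $e^{O(\log^2k)}$. ∎

*Proof of Theorem 4.7(a).* Normalize a nonzero neuron as in Lemma C.3, and then scale $f$ to unit norm. The kernel
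$$(g,x)\mapsto(\varphi*\psi)(gx)=\mathbb E_y\,\varphi(gy)\psi(y^{-1}x)$$
defines a product of two operators with Hilbert–Schmidt norms $\|\varphi\|$ and $\|\psi\|$. Its trace norm is therefore at most $\|\varphi\|\|\psi\|$. We have $w=\int(B\varphi_\tau)*\psi_\tau\,d\tau$ and $\|T\|\ge1/(2K)$. In both cases, Lemma C.1 shows that the kernel $f(gx)$ has trace norm at most $2K$.

Let $V$ be spanned by its left singular vectors with singular value above $\eta^2/(64K)$. Then $\dim V\le128K^2/\eta^2$. The mean over $x$ of $\mathrm{dist}(f(\cdot\,x),V)^2$ is the sum of the remaining squared singular values, which is at most $\eta^2/32$. So at least half of the translates lie within $\eta/4$ of $V$.

Cover the unit ball of $V$ by at most $(12/\eta)^{\dim V}$ balls of radius $\eta/4$. By pigeonhole, there is a set $X$ of index at most $2(12/\eta)^{\dim V}$ such that the translates $f(\cdot\,x)$, $x\in X$, are pairwise within $\eta$. Take $A=x_0^{-1}X$ for any $x_0\in X$.

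For abelian $G$, averaging the networks of Lemma C.2 over all characters gives margin one at cost at most $15$.

*Proof of (b).* Consider the linear program that minimizes $\sum_\rho\alpha_\rho\sqrt{d_\rho}$ over $\alpha\ge0$, subject to
$$\sum_\rho\alpha_\rho\big(1-\mathrm{Re}\,\chi_\rho(g)/d_\rho\big)\ge1\qquad(g\ne1).$$
The choice $\alpha_\rho=d_\rho^2/n$ is feasible. The dual maximizes $\sum_{g\ne1}p(g)$ over $p\ge0$, subject to $\sum_gp(g)(1-\mathrm{Re}\,\chi_\rho(g)/d_\rho)\le\sqrt{d_\rho}$ for all $\rho$.

We may average $p$ over conjugation and inversion. Then $\Delta_p$ is self-adjoint, and its eigenvalue at $\rho$ lies in $[0,\sqrt{d_\rho}]$. Lemma C.1 gives $\|\Delta_pT\|\le\|(u,v)\|$. Applying (4) to an optimal margin-one network shows that the value of the program is at most $K$.

In an optimal $\alpha$, irreps with $d_\rho>16K^2$ have total weight at most $1/4$. They contribute at most $1/2$ to each constraint. Delete them and double the other weights. Now combine the networks of Lemma C.2 with these weights, using the lines from Lemma F.1. The result has margin one, cost at most $30K$, and the stated index.

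*Proof of (c).* The estimates for $K$ and $n$ follow from (7). Since $\mathrm{adv}\ge1/2$, (9) forces cost at least $d/4=\Omega(K^2)$. ∎

## G Proof of Theorem 4.8

**Lemma G.1.** *Let $m\ge8$, $Y\subseteq A_m$ and $|Y|>m^{m/2}$. Put $D=Y^{-1}Y$. Then $D^6$ contains two 3-cycles whose supports are distinct and intersect.*

*Proof.* Suppose not. Then the 3-cycles in $D^6$ have at most $m/3$ distinct supports, which are pairwise disjoint. Let $U$ be the union of the supports of the 3-cycles in $D^4$. Write $|U|=3r$, and let $\Omega$ be the complement of $U$.

Conjugation by an element of $D$ takes $D^4$ into $D^6$. So each element of $D$ maps each triple of $U$ onto one of at most $m/3$ triples. The elements of $D$, and hence those of $Y$, have at most $(2m)^r\le m^{|U|/2}$ restrictions to $U$.

Let $X\subseteq\Omega$ have size $\lceil|\Omega|/2\rceil$. The elements of $Y$ have at most $m^{m/2}$ restrictions to the complement of $X$. Two of them agree there, so $X$ supports a nonidentity element of $D$.

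Now let $X_0\subseteq\Omega$ be maximal among the sets that support no such element. Then $|X_0|<\lceil|\Omega|/2\rceil$, so $\Omega\setminus X_0$ supports a nonidentity $g\in D$. Choose a point $x$ moved by $g$. By maximality, $X_0\cup\{x\}$ supports a nonidentity $h\in D$, and $h$ must move $x$.

The supports of $g$ and $h$ meet exactly in $x$. Their commutator is therefore a 3-cycle in $D^4$ supported in $\Omega$. This contradicts the definition of $U$. ∎

*Proof of Theorem 4.8.* Define the left-invariant pseudometric
$$\partial(s,s')^2=\mathbb E_g|\Phi(gs)-\Phi(gs')|^2,$$
and let $V=\mathbb E_{s,s'\in A}\,\partial(s,s')^2$. By Markov's inequality, some subset $A'\subseteq A$ with $|A'|\ge|A|/2$ lies within $\sqrt{2V}$ of one point. Each element of $A'^{-1}A'$ is then within $2\sqrt{2V}$ of the identity.

The image of $A'$ in $A_m$ has size at least $n^{1/2+\varepsilon}/4>m^{m/2}$. The two 3-cycles from Lemma G.1 generate $A_4$ or $A_5$ on the union of their supports. So a word of length at most $60$ in them is a double transposition. Both lifts of a double transposition square to $z$ [22]. Thus $z$ is a product of at most $720$ elements of $A'^{-1}A'$, and
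$$\partial(1,z)\le1440\sqrt{2V}.$$
This proves the inequality.

Element orders in $G$ are at most $2^{m+1}$. For a coset feature $f$ of index at most $n^{1/2-\varepsilon}$, the subgroup $\ker\theta$ therefore has index at most $n^{1/2-\varepsilon/2}$. Apply the inequality with $A=\ker\theta$, to $f(g)$ or to $f(g^{-1})$. Its right side vanishes, so $f(gz)=f(g)$ for all $g$. The model then gives the same output on $(a,b)$ and $(az,b)$, although their labels differ.

Finally, a basic spin irrep is faithful and has degree $k\le2^{m/2}$ [22]. In it, each $g\ne1$ has a nontrivial eigenvalue of order at most $2^{m+1}$. Hence $1-\mathrm{Re}\,\chi(g)/k\ge e^{-O(m)}$, and Lemma C.2 gives $K\le e^{O(m)}=n^{o(1)}$. ∎
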